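# The Sample Complexity of Robust Average-Reward Reinforcement Learning under Data-Processing Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust average-reward reinforcement learning seeks the policy with the best worst-case long-run reward, using samples from a nominal model. Its sample complexity has been studied one uncertainty set at a time. We characterize it for all sets that respect data processing, which include every $f$-divergence ball. Up to logarithmic factors and a rescaling of the accuracy, the number of samples needed per state-action pair is the inverse squared Hellinger distance between the two closest distributions that a single robust backup separates. One algorithm attains this bound without chain assumptions and without knowing the accuracy $\varepsilon$ or the span $H$ of the relative value function. Its analysis rests on an exact leave-one-out identity. At equal span, no set in this class makes learning easier than in the non-robust problem, and the possible rates range from $H/\varepsilon^2$ through every higher power of $H$ to exponential. We also obtain matching bounds for Wasserstein balls in the worst case over metrics.

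## 1. Introduction

A policy trained in a simulator is usually deployed in a system that differs from it. Robust Markov decision processes (MDPs) guard against the difference by judging each policy under the least favorable transition kernel in an uncertainty set (Iyengar, 2005; Nilim & El Ghaoui, 2005). For systems that run indefinitely, the natural objective is the worst-case average reward.

Wang et al. (2023) showed that reinforcement learning (RL) can optimize this objective from nominal samples alone. Their design is modular: relative value iteration (RVI) sees the uncertainty set only through an estimator of its support function, and they supply estimators for five sets. Their guarantee is asymptotic and assumes that every induced chain is a unichain. Finite-sample bounds have since been proved for particular sets, each through its own duality formula.

This leaves open the general question that the modular design raises. *How many samples does a given uncertainty set cost, and which property of the set determines the cost?* We answer it for sets that respect data processing. The answer is a two-point quantity whose definition involves no MDP.

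### 1.1. Challenges and Contributions

**We show that one-step confidence bounds remain valid at the learned value function.** Reusing one batch of samples makes the value function depend on those samples. We prove that this dependence costs nothing for any monotone, translation-equivariant estimator (Lemma 3.1 and Theorem 3.1). The result holds for arbitrary $(s,a)$-rectangular sets, and the estimator need not be unbiased.

**We construct one estimator that serves every divergence.** A general set has no convenient dual. Our estimator evaluates the support function on the order statistics of the samples, with fixed weights. With $n$ samples per pair, the learned policy earns, up to $1/n$, the optimal reward against an adversary who may also move every nominal row by $\widetilde O(1/n)$ in squared Hellinger distance (Theorem 3.2). Nothing is assumed about the MDP.

**We characterize the minimax sample complexity.** One-step errors accumulate at a rate that depends on how much the value function fluctuates under the worst-case kernel. A penalty in the one-step problem accounts for this. We then turn any hard one-step instance into a hard MDP, which is a multiplicative random walk on value levels. This gives matching bounds (Theorem 4.1), which Section 5 evaluates.

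### 1.2. Related Work

**Robust average-reward MDPs.** Grand-Clément et al. (2023) and Wang & Atia (2026) study planning without chain assumptions. Chen et al. (2025), Roch et al. (2025) and Lu et al. (2026) give finite-sample upper bounds for specific sets. The closest work is Yang et al. (2026), which proves minimax bounds for total variation. Our total variation rate is a consistency check with that work. We know of no earlier minimax characterization for general uncertainty sets.

**Robust discounted and finite-horizon MDPs.** Shi et al. (2023) found that total variation can make learning easier than in a standard MDP, while the Chi-square divergence can make it harder. Wang et al. (2026) treat Kullback–Leibler (KL) sets. Xu et al. (2023) include Wasserstein sets, with a total sample size quadratic in the number of states.

**Non-robust MDPs.** The average-reward rate is $\widetilde\Theta(H/\varepsilon^2)$ per pair (Zurek & Chen, 2024). Freezing one row to restore independence is due to Agarwal et al. (2020) and Li et al. (2020), who take a union bound over the frozen value. We replace that step with a sign argument of the kind used for monotone estimating equations (Huber, 1964) and for single switches in policy iteration. Our convex change of variables plays the role of the total-variance argument of Azar et al. (2013).

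**One-step estimation.** Hellinger moduli of continuity come from Donoho & Liu (1991). Duchi & Namkoong (2021) found the one-step exponents for Cressie–Read balls. Bounding a functional through a confidence band for the distribution function goes back to Anderson (1969); see also Owen (1995) and, in RL, Keramati et al. (2020). Appendix E uses the rearrangement behind the representation of Kusuoka (2001).

## 2. Preliminaries and Problem Formulation

Logarithms are natural, and $c,C$ denote positive constants that are absolute unless stated otherwise. We write $PV=\sum_xP(x)V(x)$, $\operatorname{Span}(V)=\max V-\min V$, and
$$h^2(P,P')=\sum_x\big(\sqrt{P(x)}-\sqrt{P'(x)}\big)^2 .$$
Minima and maxima of $V$ include symbols of probability zero.

**Robust average-reward MDPs.** There are $S\ge2$ states, $A$ actions, known rewards $r(s,a)\in[0,1]$, and unknown nominal rows $\mathsf P^a_s$. Each row determines a nonempty compact set $\mathcal P^a_s$ of distributions, with support function $\sigma_{s,a}(V)=\min_{q\in\mathcal P^a_s}qV$. For a stationary policy $\pi$, possibly randomized, $g^\pi(s)$ is the infimum of its average reward from $s$ over kernels with rows in these sets. Let $g^*=\sup_\pi g^\pi$. A policy is $\varepsilon$-optimal if $g^\pi\ge g^*-\varepsilon$ at every state.

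The optimal robust Bellman equation, with a scalar $g$, is
$$V(s)+g=\max_a\{r(s,a)+\sigma_{s,a}(V)\}\quad\text{for all }s.\tag{1}$$
We use the standard *verification argument*, which sums (1) along a trajectory. If (1) holds with $\le$, then a policy whose actions witness the inequality has $g^\pi\ge g$. If it holds with $\ge$, then $g^*\le g$. Hence a solution has $g=g^*$.

**Uncertainty models.** A model $\mathcal U$ assigns to each distribution $P$ on a finite set a compact set $\mathcal U(P)$ of distributions on that set, with $P\in\mathcal U(P)$. We take $\mathcal P^a_s=\mathcal U(\mathsf P^a_s)$ and write $\sigma(P,V)=\min_{q\in\mathcal U(P)}qV$.

**Assumption 1 (Data processing).** If $q\in\mathcal U(P)$ and $K$ is a stochastic matrix, then $qK\in\mathcal U(PK)$.

This holds for every closed ball $\{q:D(q\|P)\le\delta\}$ of a divergence with a data-processing inequality. It also holds for contamination sets, and it is preserved by intersections and finite unions. Convexity is not required. Define
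$$\psi(p)=\max\{q(1):q\in\mathcal U(\mathrm{Ber}(p))\},\qquad \tau=\psi(0).$$
Thus $\tau$ is the largest mass that the adversary can place outside the nominal support.

**Lemma 2.1.** *Let Assumption 1 hold.*

1. *If $P(V\le t)\ge P'(V'\le t)$ for all $t$ and $\min V\le\min V'$, then $\sigma(P,V)\le\sigma(P',V')$. The two alphabets may differ.*
2. *Every solution of (1) has $\operatorname{Span}(V)\le1/\tau$.*

**Problem.** The learner receives $n\ge2$ independent next states from every pair and returns a stationary policy. An instance *has span at most $H$* if (1) has a solution with $\operatorname{Span}(V)\le H$. Let $n^*(\varepsilon,H)$ be the least $n$ for which some learner is $\varepsilon$-optimal with probability at least $2/3$ on every such instance. The total sample size is $SAn^*$. By Lemma 2.1, nothing is lost by taking $H\le1/\tau$. We also take $H\ge2$, which excludes only models in which every span is below $2$.

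## 3. Robust RVI with Reused Samples

Call $f:\mathbb R^S\to\mathbb R$ *topical* if it is nondecreasing in each coordinate and $f(V+u)=f(V)+u$ for every constant $u$. Topical maps are 1-Lipschitz in the maximum norm. Every support function is topical.

**Assumption 2.** The estimators $\hat\sigma_{s,a}$ are independent random topical maps with $\hat\sigma_{s,a}(0)=0$.

> **Algorithm 1: Robust RVI with reused samples**
>
> **Input:** estimators $\hat\sigma_{s,a}$, $\gamma=1-1/n$, $T=\lceil n\log(2n^2)\rceil$, $V_0=0$.
>
> **For** $t=0,\dots,T$ and all $s,a$:
> - $Q_t(s,a)\leftarrow r(s,a)+\gamma\hat\sigma_{s,a}(V_t)$
> - $V_{t+1}(s)\leftarrow\max_aQ_t(s,a)-\min_x\max_aQ_t(x,a)$
>
> **Output:** a deterministic policy $\hat\pi$ that is greedy for $Q_T$.

Up to additive constants, the iterates approach the unique solution of
$$\hat V(s)=\max_a\{r(s,a)+\gamma\hat\sigma_{s,a}(\hat V)\}.\tag{2}$$
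The vector $\hat V$ depends on all the samples. The next lemma removes this dependence.

**Lemma 3.1 (Leave-one-out identity).** *Fix $(s,a)$ and a topical map $f$. Let $V^\circ$ solve (2) with $\hat\sigma_{s,a}$ replaced by $f$. Then*
$$\hat\sigma_{s,a}(\hat V)>f(\hat V)\iff\hat\sigma_{s,a}(V^\circ)>f(V^\circ).$$

**Theorem 3.1 (From one step to control).** *Let the sets $\mathcal P^a_s$ be arbitrary and let Assumption 2 hold. Suppose that $\Pr[\hat\sigma_{s,a}(V)>\sigma_{s,a}(V)]\le\beta_0$ for every pair and every fixed $V$. Then, with probability at least $1-SA\beta_0$, we have $g^{\hat\pi}\ge g-1/n$ for all $(g,W)$ satisfying*
$$W(s)+g\le\max_a\{r(s,a)+\gamma\hat\sigma_{s,a}(W)+(1-\gamma)\min W\}\quad\text{for all }s.\tag{3}$$

We now construct an estimator for any model satisfying Assumption 1. For $\beta\in(0,1)$, put
$$L=\log\frac{2S^2A}{\beta},\qquad b=\sqrt{L/n},\qquad B_b(p)=\sin^2\min\Big\{\frac\pi2,\ \arcsin\sqrt p+b\Big\}.$$
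Define a distribution on $\{0,\dots,n\}$ by $w_0=B_b(0)$ and $w_k=B_b(k/n)-B_b((k-1)/n)$. Let $V_{(1)}\le\dots\le V_{(n)}$ be the values of $V$ at the samples from $(s,a)$, and let $V_{(0)}=\min V$. Set
$$\hat\sigma_{s,a}(V)=\sigma\big(w,\,(V_{(0)},V_{(1)},\dots,V_{(n)})\big).\tag{4}$$
Order statistics are topical, so Assumption 2 holds. Each evaluation needs one sort and one call to $\sigma$.

Let $g^*_\rho$ be the optimal robust average reward for the enlarged sets
$$\mathcal U_\rho(P)=\bigcup_{h^2(P,P')\le\rho}\mathcal U(P').$$

**Theorem 3.2 (Guarantee on every MDP).** *Let Assumption 1 hold and put $\rho=20L(2+\log n)/n$. On every MDP, Algorithm 1 with (4) satisfies $g^{\hat\pi}\ge g^*_\rho-1/n$ with probability at least $1-\beta$.*

**Remark 3.1.** Learning a row to squared Hellinger distance $\rho$ takes order $S/\rho$ samples. Theorem 3.2 gives the corresponding guarantee for control with $\widetilde O(1/\rho)$ samples.

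## 4. The Minimax Sample Complexity

For $v,y\ge0$, let $\ell(v,y)=(v-y)^2/(v+y)$, with $\ell(0,0)=0$.

**Definition 4.1.** Distributions $P,P'$ on a common finite set are *$(\varepsilon,H)$-separated* if some $V$ with $\min V=0$ and $\max V\le H$ satisfies
$$\sigma\big(P',\,V+\varepsilon\,\ell(V,y)\big)\le y-\varepsilon,\qquad\text{where }y=\sigma(P,V).\tag{5}$$
The *separation number* of the model is
$$\mathfrak n(\varepsilon,H)=\sup\big\{1/h^2(P,P'):\ P,P'\text{ are }(\varepsilon,H)\text{-separated}\big\}.$$

In words, the robust backup under $P'$ is lower than under $P$ by $\varepsilon$, even after $P'$ receives a bonus for fluctuations. Rescaling $V$ shows that
$$\mathfrak n(k\varepsilon,kH)\le\mathfrak n(\varepsilon,H)\qquad\text{for }k\ge1.\tag{6}$$

**Theorem 4.1 (Main theorem).** *There are absolute constants $c,C$ with the following property. Let $\mathcal U$ satisfy Assumption 1, let $2\le H\le1/\tau$ and $0<\varepsilon\le c$, and put*
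$$\varepsilon'=\frac{c\,\varepsilon}{\log(2+\tau H/\varepsilon)}.$$

1. *If $n>20L(2+\log n)\,\mathfrak n(\varepsilon',H)$, then Algorithm 1 with (4) is $\varepsilon$-optimal with probability at least $1-\beta$ on every instance of span at most $H$.*
2. *If $A\ge2$ and $S\ge C(H/\varepsilon)\log(H/\varepsilon)$, then $n^*(\varepsilon,H)\ge\mathfrak n(C\varepsilon,H)/200$.*

*For such $S$ and $A$, therefore,*
$$\frac{\mathfrak n(C\varepsilon,H)}{200}\ \le\ n^*(\varepsilon,H)\ \le\ \widetilde O\big(\mathfrak n(\varepsilon',H)\big).$$

The constants do not depend on the divergence or its radius. The logarithm in $\varepsilon'$ is constant when $\tau=0$ and never exceeds $\log(2+1/\varepsilon)$.

**Remark 4.1.** The proof of part 1 only uses pairs in which $P$ is a true row with one null symbol appended. The supremum defining $\mathfrak n$ may be restricted to those pairs, so the same algorithm adapts to favorable rows.

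The binary profile $\psi$ often determines the separation number.

**Lemma 4.1.** *Let Assumption 1 hold, with $2\le H\le1/\tau$ and $\varepsilon\le1/6$.*

1. *If $\psi(p)\ge2/H$, then $\mathfrak n(\varepsilon,H)\ge c/(\varepsilon^2p)$.*
2. *If $\tau=0$ and $\psi(p)\ge2\varepsilon/H$, then $\mathfrak n(\varepsilon,H)\ge1/(2p)$.*
3. *If $\tau=0$, then $\mathfrak n(\varepsilon,H)\le(2H/\varepsilon)^2\sup\{\psi(p)^2/p:\psi(p)\ge\varepsilon/H\}$.*

Since $\psi(p)\ge p$, part 1 gives
$$\mathfrak n(\varepsilon,H)\ge cH/\varepsilon^2\quad\text{for every model.}\tag{7}$$
Thus, up to logarithms, robustness can lower the minimax sample complexity only by reducing the span.

## 5. Case Studies

### 5.1. Divergence Uncertainty Sets

**Theorem 5.1.** *For $\varepsilon\le1/6$ and $2\le H\le1/\tau$, the separation numbers are as follows. The last four sets require $q\ll P$. Constants may depend on $k,\delta$ in the Rényi row and on $\theta$ in the distortion row.*

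| Model | $\mathcal U(P)$ | $\tau$ | $\mathfrak n(\varepsilon,H)$ |
|---|---|---|---|
| Contamination | $q\ge(1-\delta)P$ | $\delta$ | $\Theta(H/\varepsilon^2)$ |
| Total variation | $\frac12\lVert q-P\rVert_1\le\delta$ | $\delta$ | $\Theta(H/\varepsilon^2)$ |
| Chi-square | $\sum(q-P)^2/P\le\delta$ | $0$ | $\Theta\big((H+\delta H^2)/\varepsilon^2\big)$ |
| Rényi, order $k>1$ | $\sum q^kP^{1-k}\le1+\delta$ | $0$ | $\Theta\big((H/\varepsilon)^{\max\{2,\,k/(k-1)\}}\big)$ |
| Distortion, $\frac12<\theta<1$ | $q(E)\le P(E)^\theta$ for all $E$ | $0$ | $\Theta(H^{1/\theta}/\varepsilon^2)$ |
| KL | $\sum q\log(q/P)\le\delta$ | $0$ | between $\frac12e^{\delta H/(2\varepsilon)}$ and $4e(H/\varepsilon)^2e^{\delta H/\varepsilon}$ |

By Theorem 4.1, the first five rows give $n^*$ up to logarithms. Every exponent of $H$ in $[1,\infty)$ occurs. For KL sets of fixed radius, no learner has a polynomial guarantee unless the nominal rows are restricted.

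### 5.2. Wasserstein Distance Uncertainty Sets

A Wasserstein ball depends on a metric $d$ on the states, so Assumption 1 does not apply. Theorem 3.1 still does. For the ball of order $l\ge1$ and radius $\delta>0$, strong duality (Gao & Kleywegt, 2023; Wang et al., 2023) gives
$$\sigma_{s,a}(V)=\sup_{\lambda\ge0}\{\mathsf P^a_sV^\lambda-\lambda\delta^l\},\qquad V^\lambda(x)=\min_{x'}\{V(x')+\lambda d(x,x')^l\}.$$
Define $b$ and $w$ as before, now with $L=\log(6S^5A/\beta)$, and set
$$\hat\sigma_{s,a}(V)=\sup_{\lambda\ge0}\Big\{\sum_{k=0}^nw_kV^\lambda_{(k)}-\lambda\delta^l\Big\}.\tag{8}$$

**Theorem 5.2.** *For every metric, order and radius, and every instance of span at most $H$, Algorithm 1 with (8) satisfies*
$$g^{\hat\pi}\ge g^*-2H\sqrt{L/n}-(H+1)/n$$
*with probability at least $1-\beta$. Conversely, let $S\ge4$, $A\ge2$, $H\ge2$ and $\varepsilon\le1/32$. For every order and radius, some metric has $n^*(\varepsilon,H)\ge cH^2/\varepsilon^2$.*

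## 6. Conclusion

For uncertainty sets that respect data processing, the sample complexity of robust average-reward control is governed by a two-point problem for a single backup. One RVI algorithm attains it for all such sets. Two questions remain. Our algorithm keeps its samples, and we do not know whether $\widetilde O(SA)$ memory suffices for every model. Our lower bound concerns equal sampling of all pairs, and we have not proved it for adaptive allocation.

## References

- Agarwal, A., Kakade, S., and Yang, L. F. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.
- Anderson, T. W. Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function. *Bull. Int. Statist. Inst.*, 43, 1969.
- Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.
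- Chen, Z., Wang, S., and Si, N. Sample complexity of distributionally robust average-reward reinforcement learning. Preprint, 2025.
- Donoho, D. L. and Liu, R. C. Geometrizing rates of convergence, II. *Ann. Statist.*, 19, 1991.
- Duchi, J. C. and Namkoong, H. Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.*, 49, 2021.
- Gao, R. and Kleywegt, A. Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.*, 48, 2023.
- Grand-Clément, J., Petrik, M., and Vieille, N. Beyond discounted returns: Robust Markov decision processes with average and Blackwell optimality. arXiv:2312.03618, 2023.
- Huber, P. J. Robust estimation of a location parameter. *Ann. Math. Statist.*, 35, 1964.
- Iyengar, G. N. Robust dynamic programming. *Math. Oper. Res.*, 30, 2005.
- Keramati, R., Dann, C., Tamkin, A., and Brunskill, E. Being optimistic to be conservative: Quickly learning a CVaR policy. *AAAI*, 2020.
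- Kusuoka, S. On law invariant coherent risk measures. *Adv. Math. Econ.*, 3, 2001.
- Li, G., Wei, Y., Chi, Y., Gu, Y., and Chen, Y. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*, 2020.
- Lu, C., Chen, Z., and Si, N. Distributionally robust average-reward reinforcement learning: Finite-sample guarantees under weak communication. arXiv:2609.32727, 2026.
- Nilim, A. and El Ghaoui, L. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 53, 2005.
- Owen, A. B. Nonparametric likelihood confidence bands for a distribution function. *J. Amer. Statist. Assoc.*, 90, 1995.
- Roch, Z., Atia, G., and Wang, Y. Model-free robust average-reward reinforcement learning with sample complexity analysis. arXiv:2505.12462, 2025.
- Shi, L., Li, G., Wei, Y., Chen, Y., Geist, M., and Chi, Y. The curious price of distributional robustness in reinforcement learning with a generative model. *NeurIPS*, 2023.
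- Wang, Y. and Atia, G. Vector Bellman theory for multichain robust average-reward Markov decision processes. arXiv:2609.28792, 2026.
- Wang, Y., Deng, Z., Bastian, N. D., and Zou, S. Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592, 2026.
- Wang, Y., Velasquez, A., Atia, G., Prater-Bennette, A., and Zou, S. Model-free robust average-reward reinforcement learning. *ICML*, 2023.
- Xu, Z., Panaganti, K., and Kalathil, D. Improved sample complexity bounds for distributionally robust reinforcement learning. *AISTATS*, 2023.
- Yang, Y., Chen, Y., and Chi, Y. Robust average-reward Markov decision processes: Minimax-optimal learning via plug-in reductions. arXiv:2608.06545, 2026.
- Zurek, M. and Chen, Y. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. *NeurIPS*, 2024.

## A. Proof of Lemma 2.1

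1) Couple $X\sim P$ and $X'\sim P'$ so that $V(X)\le V'(X')$. If $P'(x')>0$, let $K(x',\cdot)$ be the law of $X$ given $X'=x'$. Otherwise, let it be the point mass at a minimizer of $V$. Then $P'K=P$ and $KV\le V'$. Every $q'\in\mathcal U(P')$ therefore gives $q'K\in\mathcal U(P)$ with $q'KV\le q'V'$.

2) Apply part 1 with $P'=\mathrm{Ber}(0)$, $V'(0)=\max V$ and $V'(1)=\min V$. This gives $\sigma(P,V)\le\max V-\tau\operatorname{Span}(V)$. At a maximizer of $V$, equation (1) now yields $g+\tau\operatorname{Span}(V)\le1$, and $g=g^*\ge0$. ∎

## B. Robust RVI with Reused Samples

### B.1. Proof of Lemma 3.1

For $u\in\mathbb R$, replace the term $r(s,a)+\gamma\hat\sigma_{s,a}(\cdot)$ in (2) by the constant $u$. The resulting operator $\mathbf T_u$ is a monotone $\gamma$-contraction. Let $W_u$ be its fixed point. For $e>0$ we have $\mathbf T_{u+e}(W_u+e)\le W_u+e$, so $W_{u+e}\le W_u+e$. Hence the functions
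$$F_1(u)=r(s,a)+\gamma\hat\sigma_{s,a}(W_u)-u,\qquad F_2(u)=r(s,a)+\gamma f(W_u)-u$$
are strictly decreasing.

Put $\hat u=r(s,a)+\gamma\hat\sigma_{s,a}(\hat V)$ and $u^\circ=r(s,a)+\gamma f(V^\circ)$. By uniqueness of fixed points, $W_{\hat u}=\hat V$ and $W_{u^\circ}=V^\circ$. Thus $F_1(\hat u)=F_2(u^\circ)=0$, and
$$\hat\sigma_{s,a}(\hat V)>f(\hat V)\iff F_2(\hat u)<0\iff\hat u>u^\circ\iff F_1(u^\circ)>0\iff\hat\sigma_{s,a}(V^\circ)>f(V^\circ).\qquad∎$$

### B.2. Proof of Theorem 3.1

Apply Lemma 3.1 with $f=\sigma_{s,a}$. The vector $V^\circ$ is independent of $\hat\sigma_{s,a}$, so the event in the lemma has probability at most $\beta_0$. With probability at least $1-SA\beta_0$, we therefore have $\hat\sigma_{s,a}(\hat V)\le\sigma_{s,a}(\hat V)$ for all pairs.

Since $0\le\hat V\le n$, the iterate $V_T$ is within $n\gamma^T\le1/(2n)$ of $\hat V$ up to an additive constant. For $a=\hat\pi(s)$, it follows that
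$$\hat V(s)-\frac1n\le r(s,a)+\gamma\hat\sigma_{s,a}(\hat V)\le r(s,a)+\sigma_{s,a}(\hat V)-\frac{\min\hat V}{n}.$$
Verification gives $g^{\hat\pi}\ge(\min\hat V-1)/n$.

Suppose $(g,W)$ satisfies (3). Then $Z=W-\min W+ng$ satisfies $Z(s)\le\max_a\{r(s,a)+\gamma\hat\sigma_{s,a}(Z)\}$. Iterating this monotone contraction gives $\hat V\ge Z$, so $\min\hat V\ge ng$. ∎

### B.3. Proof of Theorem 3.2

**Step 1: concentration.** Write $\alpha(p)=\arcsin\sqrt p$. By Jensen's inequality, the binary KL divergence satisfies
$$\mathrm{kl}(p'\|p)\ge-2\log\cos(\alpha(p')-\alpha(p))\ge(\alpha(p')-\alpha(p))^2.$$
Let $\hat p$ be the empirical frequency of an event of probability $p$. By the Chernoff bound, each of the events $\pm(\alpha(\hat p)-\alpha(p))>b$ has probability at most $e^{-L}$.

Fix $V$ and a row $P$. Let $F$ and $\hat F$ be the true and empirical distribution functions of $V$. There are at most $S$ nonempty sublevel sets, so each of the two inequalities
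$$F(t)\le B_b(\hat F(t))\le B_{2b}(F(t))\qquad(t\ge\min V)\tag{9}$$
holds for all such $t$ with probability at least $1-Se^{-L}$. The middle term is the distribution function of $(V_{(k)})$ under $w$. By Lemma 2.1, the left inequality implies $\hat\sigma(V)\le\sigma(P,V)$. Thus Theorem 3.1 applies with $\beta_0=Se^{-L}$.

**Step 2: the edge of the band is close in Hellinger distance.** Order the states by increasing $V$, and let $x_0$ be the first. For $\omega\in(0,\pi/2]$, let $X(\omega)$ be the $P$-quantile at level $\sin^2\omega$. For $\omega\le0$, let $X(\omega)=x_0$.

Let $\Omega$ have density $f(\omega)=\sin2\omega$ on $[0,\pi/2]$, extended by zero. Then $X(\Omega)\sim P$. Put $e=2b$, and let $P'$ be the law of $X(\Omega-e)$. For $t\ge\min V$ we have $P'(V\le t)=B_{2b}(F(t))$. The right inequality in (9) therefore implies $\hat\sigma(V)\ge\sigma(P',V)$.

The function $f$ is 2-Lipschitz, so
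$$\big(\sqrt{f(\omega)}-\sqrt{f(\omega+e)}\big)^2\le\min\{2e,\ 4e^2/f(\omega)\}.$$
If $e\le\pi/4$, use the first bound on $[-e,e]\cup[\pi/2-e,\pi/2]$ and the second between these intervals. Data processing for $h$ gives
$$h^2(P,P')\le6e^2+4e^2\log\cot e\le8L(2+\log n)/n.$$
If $e>\pi/4$, the last expression exceeds $2$, so the bound still holds.

Let $P''=\gamma P'+(1-\gamma)\mathbf 1_{x_0}$. Assumption 1, applied to the matrix that resets to $x_0$ with probability $1/n$, gives $\sigma(P'',V)\le\gamma\sigma(P',V)+(1-\gamma)\min V$. Also $h^2(P',P'')\le2/n$, so $h^2(P,P'')\le\rho$. Write $\sigma_\rho(P,V)=\inf_{q\in\mathcal U_\rho(P)}qV$. We have shown that the right inequality in (9) implies
$$\gamma\hat\sigma(V)+(1-\gamma)\min V\ge\sigma_\rho(P,V).\tag{10}$$

**Step 3: a fixed comparison function.** Let $\kappa=\min\{\rho/2,1\}$. Mixing $P$ with mass $\kappa$ at a minimizer of $V$ shows that $\sigma_\rho(P,V)\le\max V-\kappa\operatorname{Span}(V)$.

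For $\lambda\in(0,1)$, let $W_\lambda\ge0$ solve $W_\lambda(s)=\max_a\{r(s,a)+\lambda\sigma_\rho(\mathsf P^a_s,W_\lambda)\}$. Evaluating at a maximizer gives $\operatorname{Span}(W_\lambda)\le1/(\lambda\kappa)$. Hence $((1-\lambda)\min W_\lambda,\ W_\lambda-\min W_\lambda)$ has a limit point $(g,W)$ as $\lambda\uparrow1$. This point solves (1) for the enlarged sets, so $g=g^*_\rho$.

The vector $W$ is deterministic. By (10), the pair $(g^*_\rho,W)$ satisfies (3) with probability at least $1-S^2Ae^{-L}$. Theorem 3.1 completes the proof, with total failure probability at most $2S^2Ae^{-L}=\beta$. ∎

## C. Proof of Theorem 4.1: Upper Bound

**Lemma C.1.** *Let $\varepsilon\le1/2$, $2\le H\le1/\tau$ and $\rho<1/\mathfrak n(\varepsilon,2H)$. On an instance of span at most $H$,*
$$g^*_\rho\ge g^*-11\varepsilon\Lambda,\qquad\Lambda=1+\log\big(4\max\{1,\tau H/\varepsilon\}\big).$$

*Proof.* We may assume $4\varepsilon\Lambda\le1$, since otherwise the right side is negative. Put $v_0=\min\{H,\varepsilon/\tau\}$, so that $\Lambda=1+\log(4H/v_0)$. Shift a solution of (1) so that $\min V=v_0$ and $V\le2H$. Define
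$$\varphi(v)=v+4\varepsilon v\log(2v/v_0),\qquad\varphi(0)=0.$$
On $[v_0/2,2H]$ we have $1\le\varphi'\le1+4\varepsilon\Lambda\le2$. Taylor's theorem gives
$$v\log(v/y)-v+y\ge\frac{(v-y)^2}{2\max\{v,y\}}\ge\frac{\ell(v,y)}2.$$
Hence, for $y\in[v_0/2,2H]$ and all $v\ge0$,
$$\varphi(v)\ge\varphi(y)+\varphi'(y)\big(v+\varepsilon\ell(v,y)-y\big).\tag{11}$$

Fix a state $s$ and an action $a$ attaining the maximum in (1), and put $P=\mathsf P^a_s$. Append a symbol of probability zero and value $0$. Let $\bar\sigma$ be the support function on this larger alphabet, and put $y=\bar\sigma(P,V)$.

By Assumption 1, each admissible $q$ puts mass at most $\tau\le1/2$ on the new symbol. Moving that mass to a state of value $v_0$ produces an admissible distribution on the original states. Therefore
$$v_0/2\le y\le2H,\qquad y\ge\sigma_{s,a}(V)-\tau v_0\ge V(s)+g^*-r(s,a)-\varepsilon.$$

Let $h^2(P,P')\le\rho$. The pair is not $(\varepsilon,2H)$-separated, so $\bar\sigma(P',V+\varepsilon\ell(V,y))>y-\varepsilon$. By Lemma 2.1 and (11),
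$$\sigma(P',\varphi(V))\ge\bar\sigma(P',\varphi(V))\ge\varphi(y)-2\varepsilon.$$
Since $g^*-r(s,a)-\varepsilon\ge-2$, the mean value theorem gives
$$\varphi(y)-\varphi(V(s))\ge g^*-r(s,a)-\varepsilon-8\varepsilon\Lambda.$$
Thus $r(s,a)+\sigma_\rho(P,\varphi(V))\ge\varphi(V(s))+g^*-11\varepsilon\Lambda$. Verification for the enlarged sets proves the lemma. ∎

The hypothesis of part 1, together with (6), gives $\rho<1/\mathfrak n(2\varepsilon',2H)$. Apply Lemma C.1 with accuracy $2\varepsilon'$. Its $\Lambda$ is at most $C\log(1/c)\log(2+\tau H/\varepsilon)$, so $g^*_\rho\ge g^*-\varepsilon/2$ when $c$ is small enough. By (7), the hypothesis also gives $n\ge2/\varepsilon$. Theorem 3.2 now yields $g^{\hat\pi}\ge g^*-\varepsilon$ with probability at least $1-\beta$. ∎

## D. Proof of Theorem 4.1: Lower Bound

**Lemma D.1.** *Let $P,P'$ be $(\varepsilon,H)$-separated, with $\varepsilon\le1/2$, $\tau\le1/2$ and $\tau H\le1/64$. Suppose that $A\ge2$, $S\ge C(H/\varepsilon)\log(2H/\varepsilon)$ and $nh^2(P,P')\le1/200$. Then every learner fails to be $(\varepsilon/20000)$-optimal, with probability at least $1/2$, on some instance of span at most $4H$.*

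Part 2 follows by applying the lemma with accuracy $20000\varepsilon$ and span parameter $H/64$. Indeed, (6) gives $\mathfrak n(20000\varepsilon,H/64)\ge\mathfrak n(64\cdot20000\varepsilon,H)$.

*Proof.* **Step 1: controlling fluctuations under both rows.** Let $V,y$ satisfy (5), and let $q'\in\mathcal U(P')$ attain the minimum there. Then $y\ge\varepsilon$. Abbreviate $\ell=\ell(V,y)$ and put
$$U=V+\tfrac\varepsilon2(\ell-y),\qquad y_0=(1-\tfrac\varepsilon2)y.$$
Since $\ell(0,y)=y$ and $-3\le\partial_v\ell\le1$, we have $\min U=0$ and $U\le2H$.

Let $q\in\mathcal U(P)$ attain $z=\sigma(P,U)$, and put $\Delta=z-q'U$. From $qV\ge y$ and (5),
$$z\ge y_0+\tfrac\varepsilon2q\ell,\qquad q'U\le y_0-\varepsilon-\tfrac\varepsilon2q'\ell.$$
Consequently
$$\Delta\ge\varepsilon+\tfrac\varepsilon2(q\ell+q'\ell),\qquad0\le z-y_0\le\Delta,\qquad z\ge\max\{\varepsilon,3y/4\}.$$

Let $m(u)=\min\{u^2/z,|u|\}$, which is 2-Lipschitz. We have $|U-z|\le2|V-y|+\Delta$. Also $V+y\le3\max\{y,|V-y|\}$, which gives $m(2|V-y|)\le18\ell$. Hence $m(U-z)\le18\ell+2\Delta$, and
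$$\max\{q\,m(U-z),\ q'm(U-z)\}\le37\Delta/\varepsilon.\tag{12}$$

**Step 2: the MDP.** The *levels* are the multiples of $\eta=\varepsilon/8$ in $[0,4H]$. Divide the states among the levels as evenly as possible. Each level then has at least $k\ge C'\log(2H/\varepsilon)$ states, where $C'$ grows with $C$. Moving to a level always means moving to a uniformly random state of that level. Let $R$ be the set of levels in $[z,2z]$, which is nonempty.

For $x\in R$, let $J_x(\xi)$ be $xU(\xi)/z$ rounded down to a level. At each state of level $x$, one of the first two actions is *good*: it draws $\xi\sim P$ and moves to $J_x(\xi)$. All other actions are *bad*: they draw $\xi\sim P'$ instead. The good action is chosen uniformly and independently at each state. Every action has reward
$$r_x=\tfrac12+x-\sigma(P,J_x).$$
Since $x-\eta\le\sigma(P,J_x)\le x$, this reward lies in $[0,1]$.

For $x\notin R$, every action moves to a level $x^+$. We obtain $x^+$ by stepping toward $R$ by $\eta\lfloor1/(4\eta)\rfloor\in[1/8,1/4]$, stopping on reaching $R$. The reward is
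$$r_x=\tfrac12+x-(1-\tau)x^+,$$
which lies in $[0,1]$ because $4\tau H\le1/16$.

Let $W(s)$ be the level of $s$. Since $\min W=\min J_x=0$, Lemma 2.1 gives the support function at $W$ for each kind of row:

- a good row has value $\sigma(P,J_x)\ge x-\eta$;
- a bad row has value $\sigma(P',J_x)\le x-\Delta$;
- a row outside $R$ has value $(1-\tau)x^+$.

Thus $(1/2,W)$ solves (1), and the span is at most $4H$. The rewards do not reveal the good actions.

**Step 3: wrong actions cause a loss.** Suppose that, at every level of $R$, a policy plays bad actions with average probability at least $1/4$. Let the adversary replace $P$ by $q$ and $P'$ by $q'$. Outside $R$, let it move to level $0$ with probability $\tau$ and to $x^+$ otherwise. These rows are admissible by Assumption 1.

After the first step, the levels form a Markov chain. Let $\mu$ be its limiting occupation law, which is stationary, and let $X'$ denote the next level. The quantity
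$$r_x+\mathbb E_xX'-x-\tfrac12$$
vanishes outside $R$. On $R$ it is at most $\eta-\Delta/4\le-\Delta/8$. Averaging under $\mu$ gives
$$g^\pi\le\tfrac12-\mu(R)\Delta/8.\tag{13}$$

To bound $\mu(R)$, take a function $\Phi$ whose derivative is $-1$ below $z$, $+1$ above $2z$, and linear in between. Then
$$\Phi(x+u)-\Phi(x)-\Phi'(x)u\le\min\{u^2/z,\ 2|u|\}.$$
Let $E=\{x\notin R:x^+\in R\}$. The drift $\mathbb E_x\Phi(X')-\Phi(x)$ is bounded as follows.

- On $R$, the step before rounding is $(x/z)(U-z)$, and its mean lies in $[-2\Delta,0]$. By (12), the drift is at most $148\Delta/\varepsilon+2\Delta+\eta\le150\Delta/\varepsilon$.
- On $E$, the drift is at most $1$.
- Elsewhere, it is at most $-1/8+4\tau H\le-1/16$.

The mean drift under $\mu$ is zero. Stationarity also gives $\mu(R)\ge(1-\tau)\mu(E)\ge\mu(E)/2$. Therefore
$$1\le\mu(R)+17\mu(E)+2400\,\mu(R)\Delta/\varepsilon\le2435\,\mu(R)\Delta/\varepsilon.$$
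By (13), the policy loses more than $\varepsilon/20000$.

**Step 4: wrong actions are unavoidable.** Fix a state with level in $R$. The laws of its data under the two choices of good action have squared Hellinger distance at most $2nh^2(P,P')\le1/100$. Their total variation distance is thus at most $1/10$.

We can therefore generate the data as follows. Independently of the good actions and of one another, the states are marked *blank* with probability $9/10$. A blank state draws its data from a law that does not depend on its good action.

By Hoeffding's inequality, at least three quarters of a given level are blank, except with probability $e^{-k/32}$. Condition on the marks, the data and the learner's randomness. The good actions at blank states remain independent and uniform. The probabilities with which the returned policy plays a bad action at these states are then independent, lie in $[0,1]$, and have means at least $1/2$. A second application of Hoeffding's inequality shows that the average over the level is at least $1/4$, except with probability $e^{-k/32}$.

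There are at most $32H/\varepsilon+1$ levels. For large $C$, Step 3 applies with probability at least $1/2$. The same bound then holds for some fixed choice of the good actions. ∎

## E. Proof of Lemma 4.1

Take $P=\mathrm{Ber}(p)$ and $P'=\mathrm{Ber}(p')$ with $\psi(p)\le\psi(p')$. Let $V(0)=H$ and $V(1)=0$, so that $y=H(1-\psi(p))$. For $q'=\mathrm{Ber}(\psi(p'))$,
$$q'\ell(V,y)\le q'|V-y|\le2H\psi(p')(1-\psi(p)).$$
The pair is therefore separated whenever
$$\psi(p')-\psi(p)\ge\varepsilon\big(1/H+2\psi(p')(1-\psi(p))\big).\tag{14}$$

1) Let $k=\lfloor1/(6\varepsilon)\rfloor$, and choose $0=p_0<\dots<p_k=p$ equally spaced in $\arcsin\sqrt{\cdot}$. Consecutive Bernoulli laws have $h^2\le\pi^2p/(4k^2)$. Put $u_i=\psi(p_i)+1/H$. Since $u_0/u_k\le2/3$, some $i$ has $u_i/u_{i+1}\le(2/3)^{1/k}$. Then
$$u_{i+1}-u_i\ge u_{i+1}/(3k)\ge2\varepsilon u_{i+1},$$
which implies (14).

2) The pair $\mathrm{Ber}(0),\mathrm{Ber}(p)$ satisfies (14) and has $h^2\le2p$.

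3) Let $P,P',V$ satisfy (5) with minimizer $q'$. Since $\tau=0$, we have $q'\ll P'$. Assign to the symbols of the support consecutive subintervals of $[0,1]$, of lengths $P'(x)$, in decreasing order of $q'/P'$.

Given a symbol, draw a uniform point from its interval. Under $P'$ this point is uniform on $[0,1]$. Under $q'$ it has a concave distribution function $G$ with $G(0)=0$. Assumption 1 gives $G\le\psi$, and the ordering gives $q'(E)\le G(P'(E))$ for every event $E$.

Now map the point to the corresponding $P$-quantile, with symbols ordered by increasing $V$. The composite map sends $P'$ to $P$, so it sends $q'$ to some $q\in\mathcal U(P)$. Let $F,F'$ be the distribution functions of $V$ under $P,P'$. Then $q(V\le t)=G(F(t))$, and
$$\varepsilon\le qV-q'V\le\int_0^H\big(G(F'(t))-G(F(t))\big)\,dt.$$
Choose $t$ at which the integrand is at least $\varepsilon/H$. Put $p=F'(t)$ and $h=h(P,P')$. By concavity and $\sqrt p-\sqrt{F(t)}\le h$,
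$$\varepsilon/H\le G(p)\big(1-F(t)/p\big)\le\psi(p)\min\{1,\ 2h/\sqrt p\}.$$
Hence $\psi(p)\ge\varepsilon/H$ and $h^{-2}\le(2H/\varepsilon)^2\psi(p)^2/p$. ∎

## F. Case Studies

### F.1. Proof of Theorem 5.1

The total variation, Chi-square, Rényi and KL sets are $f$-divergence balls, so they satisfy Assumption 1. For contamination the assumption is immediate. For distortion it follows from Jensen's inequality, since every $0\le f\le1$ satisfies $qf\le\int_0^1P(f>t)^\theta dt\le(Pf)^\theta$.

In the upper bounds below, $P,P',V,y$ satisfy (5) with minimizer $q'$, and $h=h(P,P')$. Since $\ell(v,y)\ge(v-y)^2/(2H)$,
$$\varepsilon+\frac{\varepsilon}{2H}\,q'(V-y)^2\le y-q'V.\tag{15}$$

**Contamination, total variation and Chi-square sets.** When $\min V=0$, their support functions are, respectively (Iyengar, 2005; Shi et al., 2023),
$$(1-\delta)PV,\qquad\max_\zeta\{P(V\wedge\zeta)-\delta\zeta\},\qquad\max_\zeta\Big\{P(V\wedge\zeta)-\sqrt{\delta\operatorname{Var}_P(V\wedge\zeta)}\Big\},$$
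where $\zeta\in[0,\max V]$.

Write $\|f\|_P=(Pf^2)^{1/2}$. For $|f|\le H$, the triangle and Cauchy–Schwarz inequalities give
$$\big|\|f\|_P-\|f\|_{P'}\big|\le hH,\qquad|Pf-P'f|\le h(\|f\|_P+\|f\|_{P'}).$$
The first bound shows that the standard deviation of $V\wedge\zeta$ changes by at most $hH$ between $P$ and $P'$. Apply the second to $f=V\wedge\zeta-y\wedge\zeta$, which satisfies $|f|\le|V-y|$.

In all three models $h^2(q',P')\le2\delta$. With $M=\|V-y\|_{q'}$, we therefore have $\|V-y\|_{P'}\le M+\sqrt{2\delta}H$. Combining these bounds with (15),
$$\varepsilon+\frac{\varepsilon M^2}{2H}\le\sigma(P,V)-\sigma(P',V)\le2hM+4\sqrt\delta\,hH+h^2H.$$
Since $2hM\le\varepsilon M^2/(2H)+2h^2H/\varepsilon$, we obtain $h^{-2}\le C(H+\delta H^2)/\varepsilon^2$.

For the first two models $\delta H\le1$, and (7) matches this bound. For Chi-square sets, $\psi(p)\ge\min\{1,\sqrt{\delta p}\}$. The lower bound follows from (7) and, when $\delta H^2\ge4\varepsilon^2$, from part 2 of Lemma 4.1.

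**Rényi sets.** With $\theta=1-1/k$, the constraint gives
$$\min\{1,\delta^{1/k}p^\theta\}\le\psi(p)\le(1+\delta)^{1/k}p^\theta.$$
Parts 2 and 3 of Lemma 4.1 give both bounds for $k\le2$, and the upper bound for $k>2$.

For the remaining lower bound, let $p'=(1+\delta)^{-1/(k-1)}$. Then $\psi(p')=1$ and $\psi(p)\le(p/p')^\theta$. The choice $p=p'(1-2\varepsilon/H)^{1/\theta}$ satisfies (14), and it has $h^2\le C_{k,\delta}(\varepsilon/H)^2$.

**Distortion sets.** Here $\psi(p)=p^\theta$, so part 1 of Lemma 4.1 gives the lower bound. For the upper bound, constants may depend on $\theta$. Let $F,F'$ be the distribution functions of $V$ under $P,P'$.

Reweighting the quantiles of $P$ by the decreasing density $\theta u^{\theta-1}$ is admissible. It gives $V$ the distribution function $F^\theta$, which is the largest possible, and the same holds for $P'$. Because $v+\varepsilon\ell(v,y)$ is increasing in $v$, we may take $q'$ with distribution function $G=(F')^\theta$. Put $u=|t-y|$. Then (15) reads
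$$\varepsilon+\int_0^y\frac{\varepsilon u}{H}G\,dt+\int_y^H\frac{\varepsilon u}{H}(1-G)\,dt\le\int_0^H(G-F^\theta)\,dt.$$

For $t<y$, concavity and the weighted arithmetic–geometric mean inequality give
$$G-F^\theta\le2hG^{1-1/(2\theta)}\le\frac{\varepsilon u}{H}G+(2h)^{2\theta}\Big(\frac{\varepsilon u}{H}\Big)^{1-2\theta}.$$

For $t>y$, we have $G-F^\theta\le C(h\sqrt{1-G}+h^2)$. When $F'\le1/2$, this follows from $G-F^\theta\le2h$. Otherwise it follows from $F'-F\le2h\sqrt{1-F'}+h^2$ and $\theta(1-F')\le1-G$. Bound this expression by $Ch$ when $u\le\sqrt H$, and by $\varepsilon u(1-G)/H+Ch^2H/(\varepsilon u)$ when $u>\sqrt H$. Integration gives
$$\varepsilon\le C\big(h^{2\theta}\varepsilon^{1-2\theta}H+h\sqrt H+h^2H\log H/\varepsilon\big).$$
Therefore $h^{-2}\le CH^{1/\theta}/\varepsilon^2$.

**KL sets.** For $q\ge p$,
$$q\log(q/p)-q\le\mathrm{kl}(q\|p)\le q\log(1/p).$$
The right inequality gives $\psi(p)\ge2\varepsilon/H$ at $p=e^{-\delta H/(2\varepsilon)}$. The left gives $\psi(p)^2/p\le e^{1+\delta/\psi(p)}$. Parts 2 and 3 of Lemma 4.1 complete the proof. ∎

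### F.2. Proof of Theorem 5.2

**Upper bound.** The estimator (8) satisfies Assumption 2. Fix $V$. The set $\{x:V^\lambda(x)\le t\}$ is determined by which of the $S^2$ half-planes
$$\{(\lambda,t):V(x')+\lambda d(x,x')^l\le t\}$$
contain $(\lambda,t)$. An arrangement of $S^2$ lines has at most $3S^4$ faces, so there are at most that many such sets. Hence each side of (9) holds for all $V^\lambda$ simultaneously, except with probability $3S^4e^{-L}$.

The left side gives $\hat\sigma_{s,a}(V)\le\sigma_{s,a}(V)$. We have $B_{2b}(p)\le p+2b$ and $\operatorname{Span}(V^\lambda)\le\operatorname{Span}(V)$, so the right side gives $\hat\sigma_{s,a}(V)\ge\sigma_{s,a}(V)-2b\operatorname{Span}(V)$.

Apply the last bound to a solution $V$ of (1) with span at most $H$. Then $(g^*-2bH-H/n,\ V)$ satisfies (3). Theorem 3.1 gives the claim, with total failure probability at most $6S^5Ae^{-L}=\beta$.

**Lower bound.** Use states $s_0,s_1,s_2,s_3$. Let $d(s_1,s_2)^l=2\delta^l$, and let $d^l=4H\delta^l$ for all other distinct pairs. The nominal transitions are as follows.

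- From $s_0$, the good action moves to $s_2$ with probability $1/2+8\varepsilon/H$, and every other action does so with probability $1/2$. The remaining mass goes to $s_1$.
- State $s_1$ moves to $s_0$, and state $s_2$ moves to $s_3$.
- State $s_3$ moves to $s_0$ with probability $1/(4H)$ and otherwise stays.

The rewards are $(1/2-8\varepsilon,\ 1/2,\ 3/4,\ 1)$. Additional states have the row, reward and value of $s_1$.

Let $V=(0,0,H,H)$. At $s_0$, a worst-case row moves mass $1/2$ from $s_2$ to $s_1$. Its value is $8\varepsilon$ for the good action and $0$ for the others. At $s_2$ and $s_3$, a worst-case row moves mass $1/(4H)$ from $s_3$ to $s_0$, with values $H-1/4$ and $H-1/2$. Thus $(1/2,V)$ solves (1).

Under these rows, the mean return time to $s_0$ is at most $2+16\varepsilon<4$. A policy that plays the good action with probability at most $1/2$ therefore loses at least $4\varepsilon/(2+16\varepsilon)>\varepsilon$. A successful learner must consequently identify which of the first two actions is good. Their rows have $h^2\le C\varepsilon^2/H^2$, so this requires $n\ge cH^2/\varepsilon^2$. ∎
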